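# A SHORT CONVERGENCE PROOF FOR A SYSTEM OF SPLIT EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ugwunnadi and Ali gave a strong convergence theorem for a viscosity-type algorithm in real Hilbert spaces. The algorithm seeks a common fixed point of finitely many continuous pseudocontractions whose image under a bounded linear operator solves finitely many monotone equilibrium problems. We give a short direct proof of their theorem, based on one subsequence along which the distance to the solution approaches its upper limit. The proof needs neither a preliminary asymptotic regularity step nor a case distinction. With the other hypotheses retained, it also removes their conditions on consecutive resolvent parameters, on consecutive mappings, and on the fixed points of the product of the mappings.

## 1. Introduction and preliminaries

Let $D$ be a nonempty closed convex subset of a real Hilbert space $H$. We write $P_D$ for the metric projection onto $D$, $F(T)$ for the fixed point set of a mapping $T$, and $\rightharpoonup$ for weak convergence. A mapping $T:D\to D$ is *pseudocontractive* if

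$$\langle Tx-Ty,x-y\rangle\le\|x-y\|^2,\qquad x,y\in D.$$

A mapping $G:H\to H$ is *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Gx-Gy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in H$.

The *equilibrium problem* for a bifunction $g:D\times D\to\mathbb R$ asks for a point of

$$EP(g)=\{w\in D: g(w,y)\ge0\ \text{for all } y\in D\}.$$

The usual assumptions are that, for all $x,y,z\in D$,

- (A1) $g(x,x)=0$;
- (A2) $g(x,y)+g(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}g(tz+(1-t)x,y)\le g(x,y)$;
- (A4) $g(x,\cdot)$ is convex and lower semicontinuous.

Under these assumptions, for each $r>0$ and $x\in H$ there is exactly one $z\in D$ such that

$$r\,g(z,y)+\langle y-z,z-x\rangle\ge0,\qquad y\in D; \tag{1.1}$$

see [3, 7]. This point is the *resolvent* $T_r^gx$. We quote this fact only so that the algorithm below is well defined.

Two special cases will be used. The resolvent of $g=0$ is $P_D$, and $EP(0)=D$. Next, if $T:D\to D$ is continuous and pseudocontractive, then

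$$h_T(z,y)=\langle z-Tz,y-z\rangle$$

satisfies (A1)–(A4), condition (A2) being pseudocontractivity itself. Testing with $y=Tz$ shows that $EP(h_T)=F(T)$. For $g=h_T$, inequality (1.1) reads

$$\langle y-z,Tz\rangle-\tfrac1r\langle y-z,(1+r)z-x\rangle\le0,\qquad y\in D,$$

so $T_r^{h_T}$ is the resolvent of $T$ used in [14, 17].

For a nonexpansive $T$ and a contraction $f$, Moudafi [11] studied the viscosity iteration

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n.$$

Yamada [16] used steepest descent steps for a strongly monotone Lipschitz mapping $G$. Tian [13] joined the two methods in the scheme

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu G)Tx_n.$$

He [9] treated the split equilibrium problem, in which a solution of one equilibrium problem must be carried by a bounded linear operator to a solution of another.

Ugwunnadi and Ali [14, Theorem 2.2] brought these ingredients together in algorithm (2.1) below. Their argument first obtains $x_{n+1}-x_n\to0$ from Suzuki's lemma [12], by estimating how the resolvents vary with $n$. It then passes to a product of resolvents and concludes with Xu's lemma [15].

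The closest alternative is Maingé's method [10], which treats separately the cases in which the distance to the solution is or is not eventually monotone. Aoyama and Kohsaka [1] and Cegielski [4] proved general convergence theorems for sequences of strongly quasi-nonexpansive mappings satisfying a demiclosedness condition. That condition excludes cyclic use of the mappings in general [5, Remark 4.2 and Section 6.2]. Cyclic orders are handled in [5, 6, 8] under bounded regularity assumptions, with [6] and [8, Theorem 2.17] using blocks of consecutive residuals. A recent treatment of Halpern's iteration in finite dimensions, based on a short lemma on real sequences, is given in [2].

Our purpose is to prove the theorem of [14] directly, and with fewer hypotheses. We select indices at which the distance to the solution is nearly its upper limit and has hardly decreased. At such an index the residuals of any fixed number of preceding steps are automatically small. This identifies the weak limit of the selected iterates, and one application of the Cauchy–Schwarz inequality then shows that the upper limit is zero.

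Several ingredients are borrowed. Working along a subsequence on which the distance hardly decreases is Maingé's idea, and Lemma 2.1 is a contrapositive variant of the argument behind Xu's lemma. Stepping backwards from an index near an upper limit occurs, for a different quantity, in [12]. Step 1 below is the customary estimate for split problems; compare [9, 14]. What we contribute is the combination, which replaces those lemmas and the case distinction by a single selection of indices.

The following facts are standard [3, 7]. We include their proofs.

**Lemma 1.1.** *Let $g:D\times D\to\mathbb R$ satisfy (A1)–(A4).*

(i) *$EP(g)=\{w\in D:g(y,w)\le0\text{ for all }y\in D\}$, and this set is closed and convex.*

(ii) *$\|T_r^gx-p\|^2\le\|x-p\|^2-\|T_r^gx-x\|^2$ for $x\in H$, $p\in EP(g)$ and $r>0$.*

(iii) *If $u_n\rightharpoonup w$, $\liminf r_n>0$ and $T_{r_n}^gu_n-u_n\to0$, then $w\in EP(g)$.*

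*Proof.* (i) The inclusion $\subset$ follows from (A2). Conversely, let $w$ belong to the set on the right, let $y\in D$, and put $y_t=ty+(1-t)w$ for $0<t<1$. Then

$$0=g(y_t,y_t)\le tg(y_t,y)+(1-t)g(y_t,w)\le tg(y_t,y),$$

so $g(w,y)\ge0$ by (A3). The set on the right is closed and convex by (A4).

(ii) By (1.1) and (A2), the point $z=T_r^gx$ satisfies

$$r\,g(y,z)\le\langle y-z,z-x\rangle,\qquad y\in D. \tag{1.2}$$

Taking $y=p$ gives $\langle p-z,z-x\rangle\ge0$, which is equivalent to (ii).

(iii) The points $z_n=T_{r_n}^gu_n\in D$ converge weakly to $w$, so $w\in D$. By (A4), $g(y,\cdot)$ is weakly lower semicontinuous. Hence (1.2) gives $g(y,w)\le\liminf g(y,z_n)\le0$ for all $y\in D$, and (i) applies. $\square$

## 2. Main results

**Lemma 2.1.** *Let $\{a_n\}$ be a bounded real sequence with upper limit $\ell$, and let $\alpha_n\ge0$ with $\sum\alpha_n=\infty$. For every $\varepsilon>0$ there are infinitely many $n$ such that*

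$$a_{n+1}>\max\{\ell-\varepsilon,\ a_n-\varepsilon\alpha_n\}.$$

*Proof.* If the inequality fails for all $n\ge m$, then by induction

$$a_{n+1}\le\max\{\ell-\varepsilon,\ a_m-\varepsilon(\alpha_m+\dots+\alpha_n)\},\qquad n\ge m.$$

Letting $n\to\infty$ gives $\ell\le\ell-\varepsilon$, which is false. $\square$

Given continuous pseudocontractions $T_1,\dots,T_N$, let $[n]\in\{1,\dots,N\}$ be congruent to $n$ modulo $N$. We write $T_{[n]r}$ for the resolvent of $h_{T_{[n]}}$ with parameter $r$.

**Theorem 2.2.** *Let $C\subset H_1$ and $K\subset H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear with adjoint $B$. Let $T_1,\dots,T_N:C\to C$ be continuous and pseudocontractive, and let $g_1,\dots,g_M:K\times K\to\mathbb R$ satisfy (A1)–(A4). Suppose that*

$$\Omega=\Big\{x\in\bigcap_{i=1}^NF(T_i):\ Ax\in\bigcap_{k=1}^MEP(g_k)\Big\}\ne\emptyset.$$

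*Let $G:H_1\to H_1$ be $\eta$-strongly monotone and $\kappa$-Lipschitz, and let $f:H_1\to H_1$ be a contraction with constant $\alpha\in(0,1)$. Fix*

$$0<\mu<\frac{2\eta}{\kappa^2},\qquad \tau=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)},\qquad 0<\gamma<\frac\tau\alpha,$$

*together with $\beta\in[0,1)$ and $\lambda>0$ such that $\lambda\|B\|^2\le1$. Let $\alpha_n,\delta_n\ge0$ and $r_n,s_{k,n}>0$ satisfy*

$$\alpha_n\to0,\quad\sum_n\alpha_n=\infty,\quad\limsup_n\delta_n<1,\quad\liminf_nr_n>0,\quad\liminf_ns_{k,n}>0\ \ (1\le k\le M).$$

*Put $\mathfrak J_n^0=I$ and $\mathfrak J_n^k=T_{s_{k,n}}^{g_k}\mathfrak J_n^{k-1}$. Starting from any $x_1\in H_1$, define*

$$\begin{cases}
y_n=P_C\big(x_n+\lambda B(\mathfrak J_n^M-I)Ax_n\big),\\
z_n=\beta y_n+(1-\beta)T_{[n]r_n}y_n,\\
x_{n+1}=\alpha_n\gamma f(x_n)+\delta_nx_n+\big((1-\delta_n)I-\alpha_n\mu G\big)z_n.
\end{cases}\tag{2.1}$$

*Then $\{x_n\}$ converges strongly to the unique $p\in\Omega$ satisfying*

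$$\langle\gamma f(p)-\mu Gp,\ x-p\rangle\le0,\qquad x\in\Omega. \tag{2.2}$$

*Proof.* Put $V=I-\mu G$ and $\sigma=\tau-\gamma\alpha\in(0,1)$. Expanding the square gives

$$\|Vx-Vy\|^2\le(1-2\mu\eta+\mu^2\kappa^2)\|x-y\|^2=(1-\tau)^2\|x-y\|^2.$$

The set $\Omega$ is closed and convex by Lemma 1.1(i), so $P_\Omega(\gamma f+V)$ is a contraction with constant $1-\sigma$. Its fixed points are exactly the solutions of (2.2). Thus $p$ exists and is unique. Write

$$q=\gamma f(p)-\mu Gp,\qquad a_n=\|x_n-p\|.$$

*Step 1: from $x_n$ to $z_n$.* Set

$$v_n^k=\mathfrak J_n^kAx_n,\qquad e_n=v_n^M-Ax_n,\qquad u_n=x_n+\lambda Be_n,\qquad w_n=T_{[n]r_n}y_n.$$

Using $\lambda\|B\|^2\le1$, and then Lemma 1.1(ii) for each $g_k$, we get

$$\begin{aligned}
\|u_n-p\|^2&\le a_n^2+\lambda\big(2\langle Ax_n-Ap,e_n\rangle+\|e_n\|^2\big)\\
&=a_n^2+\lambda\big(\|v_n^M-Ap\|^2-\|v_n^0-Ap\|^2\big)\\
&\le a_n^2-\lambda\sum_{k=1}^M\|v_n^k-v_n^{k-1}\|^2.
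\end{aligned}$$

Apply Lemma 1.1(ii) also to $y_n=P_Cu_n$ and to $w_n$. Since $\|z_n-p\|^2\le\beta\|y_n-p\|^2+(1-\beta)\|w_n-p\|^2$, we obtain

$$\lambda\sum_{k=1}^M\|v_n^k-v_n^{k-1}\|^2+\|y_n-u_n\|^2+(1-\beta)\|w_n-y_n\|^2\le a_n^2-\|z_n-p\|^2. \tag{2.3}$$

In particular, $d_n:=a_n-\|z_n-p\|\ge0$, and the right side of (2.3) is at most $2a_nd_n$.

*Step 2: from $z_n$ to $x_{n+1}$.* There is $c>0$ such that $1-\delta_n-\alpha_n\ge c$ for all large $n$, and from now on we consider only such $n$. By (2.1),

$$x_{n+1}-p-\alpha_nq=\delta_n(x_n-p)+(1-\delta_n-\alpha_n)(z_n-p)+\alpha_n\big[\gamma f(x_n)-\gamma f(p)+Vz_n-Vp\big].$$

The bracket has norm at most $(1-\sigma)a_n$, and $\|z_n-p\|=a_n-d_n$. Therefore

$$\|x_{n+1}-p-\alpha_nq\|\le(1-\sigma\alpha_n)a_n-cd_n. \tag{2.4}$$

It follows that $a_{n+1}\le(1-\sigma\alpha_n)a_n+\alpha_n\|q\|\le\max\{a_n,\|q\|/\sigma\}$. So $\{x_n\}$ and $\{z_n\}$ are bounded. Let $\ell=\limsup a_n$.

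*Step 3: if $n_j\to\infty$, $a_{n_j+1}\to\ell$ and $x_{n_j+1}\rightharpoonup\hat x$, then $a_{n_j}\to\ell$ and $\hat x\in\Omega$.*

Take limits along $n=n_j$. By (2.4),

$$0\le cd_n\le a_n-a_{n+1}+\alpha_n\|q\|.$$

The right side has upper limit at most $\ell-\ell=0$. Hence $d_n\to0$ and $a_n\to\ell$. Now every difference on the left of (2.3) tends to zero. Consequently $e_n$, $y_n-x_n$ and $z_n-x_n$ tend to zero, and so does

$$x_{n+1}-x_n=(1-\delta_n)(z_n-x_n)+\alpha_n\big(\gamma f(x_n)-\mu Gz_n\big).$$

Thus $x_n\rightharpoonup\hat x$, $y_n\rightharpoonup\hat x$, and $v_n^k\rightharpoonup A\hat x$ for $0\le k\le M$. Lemma 1.1(iii) gives $A\hat x\in EP(g_k)$ for every $k$.

We have shown that $a_{n_j}\to\ell$ and $x_{n_j}\rightharpoonup\hat x$. That is, the indices $n_j-1$ again satisfy the hypothesis of this step. Repeating the argument, we find that $y_n\rightharpoonup\hat x$ and $w_n-y_n\to0$ along each of the $N$ sequences $n=n_j,\ n_j-1,\dots,\ n_j-N+1$. Fix $i$, and for each large $j$ choose among these $N$ consecutive indices the one with $[n]=i$. Along the chosen indices, Lemma 1.1(iii) gives $\hat x\in EP(h_{T_i})=F(T_i)$. Hence $\hat x\in\Omega$.

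*Step 4: $\ell=0$.* By Lemma 2.1 and weak compactness, there are $\varepsilon_j\downarrow0$, $n_j\to\infty$ and $\hat x\in H_1$ such that

$$a_{n_j+1}\to\ell,\qquad a_{n_j}<a_{n_j+1}+\varepsilon_j\alpha_{n_j},\qquad x_{n_j+1}\rightharpoonup\hat x. \tag{2.5}$$

Here $\alpha_{n_j}>0$, because $\alpha_n=0$ implies $a_{n+1}\le a_n$ by (2.4). For $n=n_j$, the Cauchy–Schwarz inequality, (2.4) and (2.5) give

$$\begin{aligned}
a_{n+1}^2-\alpha_n\langle q,x_{n+1}-p\rangle&=\langle x_{n+1}-p-\alpha_nq,\ x_{n+1}-p\rangle\\
&\le(a_n-\sigma\alpha_na_n)\,a_{n+1}\\
&\le a_{n+1}^2-\alpha_n(\sigma a_n-\varepsilon_j)\,a_{n+1}.
\end{aligned}$$

Thus $(\sigma a_n-\varepsilon_j)a_{n+1}\le\langle q,x_{n+1}-p\rangle$. Letting $j\to\infty$ and using Step 3 and (2.2), we conclude that

$$\sigma\ell^2\le\langle q,\hat x-p\rangle\le0.$$

Hence $\ell=0$, that is, $x_n\to p$. $\square$

**Remark 2.3.** Theorem 2.2 contains [14, Theorem 2.2], where the nonnegativity of the weights is implicit. That theorem has the following additional hypotheses:

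- $\beta>0$, $\lambda\|B\|^2<1$ and $\liminf\delta_n>0$;
- $r_{n+1}-r_n\to0$ and $s_{k,n+1}-s_{k,n}\to0$ for each $k$;
- $\bigcap_iF(T_i)=F(T_N\cdots T_1)$;
- $T_{[n+1]}x-T_{[n]}x\to0$ for $x\in C$, which is condition (2.6) there.

The sequence in the last condition is periodic in $n$, so that condition forces $T_1=\dots=T_N$. For equal mappings the second paragraph of Step 3 reduces to one application of Lemma 1.1(iii). The backward repetition is all that distinct mappings require.

### 2.1. Numerical example

The following example has $T_1\ne T_2$ and can be computed exactly. Let $H_1=C=\mathbb R^3$, $H_2=\mathbb R$, $K=[0,1]$, $M=1$, $g_1=0$ and $N=2$, and put

$$A\xi=\xi_3,\qquad T_1\xi=(-\xi_1,\xi_2,\xi_3),\qquad T_2\xi=(\xi_1,-\xi_2,\xi_3).$$

Then $\Omega=\{(0,0,t):0\le t\le1\}$. Take $G=I$, $f\equiv(1,1,2)$ and

$$\eta=\kappa=\mu=\gamma=\lambda=r_n=s_{1,n}=1,\qquad\alpha=\tfrac12,\qquad\beta=\tfrac14,\qquad\delta_n=0,\qquad\alpha_n=\tfrac1{n+1}.$$

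The solution of (2.2) is $p=P_\Omega(1,1,2)=(0,0,1)$.

In (2.1), $z_n$ is obtained from $x_n$ by projecting the third coordinate onto $[0,1]$ and halving coordinate $[n]$. Also $(n+1)x_{n+1}=(1,1,2)+nz_n$. Starting from $x_1=(4,3,2)$, induction gives

$$x_n=p+\tfrac1n(4,3,1)\quad(n\text{ odd}),\qquad x_n=p+\tfrac1n(3,4,1)\quad(n\text{ even}).$$

Hence $\|x_n-p\|=\sqrt{26}/n$.

## References

1. K. Aoyama and F. Kohsaka, *Viscosity approximation process for a sequence of quasinonexpansive mappings*, Fixed Point Theory Appl. **2014**, 2014:17.
2. P. Barros, R. Behling, V. Guigues, and L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, preprint (2026), arXiv:2601.14451.
3. E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student **63** (1994), 123–145.
4. A. Cegielski, *Application of quasi-nonexpansive operators to an iterative method for variational inequality*, SIAM J. Optim. **25** (2015), 2165–2181.
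5. A. Cegielski, S. Reich, and R. Zalas, *Regular sequences of quasi-nonexpansive operators and their applications*, SIAM J. Optim. **28** (2018), 1508–1532; arXiv:1710.00534.
6. A. Cegielski and R. Zalas, *Methods for variational inequality problem over the intersection of fixed point sets of quasi-nonexpansive operators*, Numer. Funct. Anal. Optim. **34** (2013), 255–283.
7. P. L. Combettes and S. A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal. **6** (2005), 117–136.
8. A. Gibali, S. Reich, and R. Zalas, *Outer approximation methods for solving variational inequalities in Hilbert space*, Optimization **66** (2017), 417–437; arXiv:1702.00812.
9. Z. He, *The split equilibrium problem and its convergence algorithms*, J. Inequal. Appl. **2012**, 2012:162.
10. P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal. **16** (2008), 899–912.
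11. A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. **241** (2000), 46–55.
12. T. Suzuki, *Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals*, J. Math. Anal. Appl. **305** (2005), 227–239.
13. M. Tian, *A general iterative algorithm for nonexpansive mappings in Hilbert spaces*, Nonlinear Anal. **73** (2010), 689–694.
14. G. C. Ugwunnadi and B. Ali, *Approximation methods for solutions of system of split equilibrium problems*, Adv. Oper. Theory **1** (2016), no. 2, 164–183.
15. H. K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. (2) **66** (2002), 240–256.
16. I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Stud. Comput. Math. 8, North-Holland, Amsterdam, 2001, 473–504.
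17. H. Zegeye, *An iterative approximation method for a common fixed point of two pseudocontractive mappings*, ISRN Math. Anal. **2011**, Article ID 621901.
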